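# Multiple Optimal Arms Single Out the 1/2-Tsallis Entropy: Tight Best-of-Both-Worlds Trade-offs for FTRL with a Shared Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which regularizers make Follow-the-Regularized-Leader (FTRL) near-optimal for stochastic and adversarial bandits at the same time. Besides the 1/2-Tsallis entropy, many are known to work if the optimal arm is unique or, as in Jin, Liu and Luo (2023), if every arm has its own learning rate. We prove a converse. Consider FTRL with importance-weighted estimates, any separable regularizer, and any monotone, data-dependent learning rate shared by the arms. Suppose its regret is $\tilde O(\sqrt T)$ against an oblivious adversary and polylogarithmic on every stochastic instance. Then the derivative of the regularizer agrees near zero with that of the 1/2-Tsallis entropy, up to logarithmic factors. Under a standard stability condition, this is also sufficient. The same characterization holds for Follow-the-Perturbed-Leader, where it singles out tail index 2. We also find the exact price of using the $\beta$-Tsallis entropy, including the log-barrier and the Shannon entropy. With $b=\max\{\beta,1-\beta\}$ and adversarial regret $T^\rho$ for $1/2\le\rho<b$, the best possible stochastic regret exponent under ties is $1-\rho/b$.

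## 1 Introduction

In the multi-armed bandit problem, a learner picks one of $K$ arms in each of $T$ rounds and sees only the loss of that arm. The optimal regret is of order $\log T$ for i.i.d. losses and $\sqrt T$ for adversarial losses. An algorithm that attains both rates without knowing the setting has a *best-of-both-worlds* (BOBW) guarantee (Bubeck and Slivkins, 2012).

FTRL has been the main route to such guarantees since Wei and Luo (2018). Zimmert and Seldin (2021) obtained the optimal rates with the 1/2-Tsallis entropy, and argued heuristically that the exponent 1/2 is special. Later results suggested that it is not. With a data-dependent learning rate, the Shannon entropy works (Ito, Tsuchiya and Honda, 2022), and so does the $\beta$-Tsallis entropy for every $\beta\in(0,1)$ (Ito, Tsuchiya and Honda, 2024). This flexibility matters because problems such as bandits with feedback graphs call for other regularizers.

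These results assume a unique optimal arm, a condition often regarded as an artifact of the analysis. Ito (2021) removed it for the 1/2-Tsallis entropy. Jin, Liu and Luo (2023) removed it for the log-barrier, the Shannon entropy and all Tsallis entropies, but changed the algorithm by giving each arm its own learning rate. This leaves open whether a single, well-chosen learning rate would have sufficed.

We show that it would not. With multiple optimal arms, the exponent 1/2 is forced, however the shared rate adapts to the data. Our results are as follows; see also Table 1.

- **A characterization.** A shared learning rate achieves BOBW without uniqueness only if the regularizer satisfies $-\psi'(x)=\tilde\Theta(x^{-1/2})$ near zero. For stable regularizers this is also sufficient. The result extends to Follow-the-Perturbed-Leader (FTPL).
- **The exact trade-off.** For the $\beta$-Tsallis family, we determine the optimal stochastic exponent for each adversarial exponent. In particular, if the log-barrier or the Shannon entropy is tuned to have $\tilde O(\sqrt T)$ adversarial regret, it also suffers nearly $\sqrt T$ regret on a fixed three-armed Bernoulli instance.
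- **Uniqueness is needed by existing algorithms.** The algorithms of Ito, Tsuchiya and Honda (2022, 2024) with $\beta\ne1/2$ have polynomial regret under ties. No improved analysis can remove their assumption.

| Learning rate | Unique optimal arm | Multiple optimal arms |
|---|---|---|
| Shared, fixed in advance | **only $\beta=1/2$** (Corollary 3.3) | **only $\beta=1/2$** (Theorem 3.1) |
| Shared, data-dependent | all $\beta\in(0,1)$ (Ito et al., 2024) | **only $\beta=1/2$** (Theorem 3.1) |
| One per arm | all $\beta\in[0,1]$ (Jin et al., 2023) | all $\beta\in[0,1]$ (Jin et al., 2023) |

*Table 1: Regularizers that achieve BOBW. Here $\beta=0$ is the log-barrier and $\beta=1$ is the Shannon entropy. Corollary 3.3 assumes that no extra log-barrier is added.*

**Techniques.** We study the estimated cumulative losses as a stochastic process and derive constraints on the weight $\gamma$ of the regularizer that hold for every tuning rule.

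A tie forces $\gamma\approx\sqrt T$. If $\gamma$ is larger, the learner reacts too slowly when the tie breaks. If it is smaller, the estimates of the tied arms make rare but long excursions that an adversary can exploit. We detect these excursions with a potential that grows like $|x|\log|x|$.

A sub-optimal arm forces $\gamma\approx T^\beta$. If $\gamma$ is larger, the regularizer keeps too much mass on that arm. If it is smaller, the arm's estimate grows mainly through jumps too rare to occur, so the arm keeps catching up and being played again. We prove this with a concave potential. One learning rate can meet both constraints only if $\beta=1/2$.

**Related work.** The two scalings $\sqrt T$ and $T^\beta$ appear in the discussion of Zimmert and Seldin (2021). Our contribution is to prove that they bind all data-dependent schedules under ties, and to treat arbitrary separable regularizers. For FTPL, BOBW under uniqueness is known for tail index 2 (Honda, Ito and Tsuchiya, 2023; Lee, Honda, Ito and Oh, 2024). The latter work also gives polynomial upper bounds for other indices. Recent studies of the finer behavior of FTRL concern the 1/2-Tsallis entropy itself (Zhan, Han and Zhang, 2026; arXiv:2612.42828).

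We use three existing ideas. Changing a stochastic environment midway is a standard lower-bound device (Auer and Chiang, 2016). Appendix B combines the smoothing analysis of Abernethy, Lee and Tewari (2015) with a concentration argument in the spirit of Seldin and Slivkins (2014). Appendix C uses the time-varying benchmark of Ito (2021) and an infinitesimal form of the Bregman monotonicity of Jin, Liu and Luo (2023).

## 2 Preliminaries

Fix $K\ge3$. In round $t\in[T]$, the learner draws an arm $i^t$ from a distribution $p^t$ and observes the coordinate $\ell^t_{i^t}$ of a loss vector $\ell^t\in[0,1]^K$. The regret is
$$\mathrm{Reg}^T=\max_i\ \mathbb E\Big[\sum_{t=1}^T(\ell^t_{i^t}-\ell^t_i)\Big].$$

**Adversarial setting versus stochastic setting.** An algorithm has *adversarial regret at most $R$* if $\mathrm{Reg}^T\le R$ for every loss sequence fixed in advance. The same bound then holds for every random sequence drawn independently of the learner.

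In a *stochastic instance*, the loss vectors are i.i.d. with mean $\mu$. The gaps are $\Delta_i=\mu_i-\min_j\mu_j$, and $\mathrm{Reg}^T=\mathbb E\sum_{t,i}p^t_i\Delta_i$.

**Uniqueness assumption.** This is the assumption that exactly one gap is zero. An algorithm achieves *BOBW without uniqueness* if its adversarial regret is $\tilde O(\sqrt T)$ and its regret on each fixed stochastic instance is $\tilde O(1)$.

Our lower bounds use the *tied instance* $\nu_\Delta$, for $\Delta\in(0,1/2]$. Its losses are independent Bernoulli variables with means $(\frac12,\dots,\frac12,\frac12+\Delta)$.

**Notation.** The symbols $\lesssim$ and $O$ hide constants independent of $T$, which may depend on $K$, the regularizer and other fixed parameters. A tilde also hides powers of $\log T$, or of $\log(1/x)$ in statements about $x\to0$. Throughout, $T$ is sufficiently large.

## 3 Algorithms and Results

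A *regularizer* is a $C^2$ function $\psi$ on $(0,1]$ with $\psi''>0$ and $\psi'(0+)=-\infty$. We also allow a fixed convex $C^2$ term $\psi_0$ on $(0,1]$ for which
$$C_{\log}=\lim_{x\to0}\,-x\psi_0'(x)$$
exists and is finite. This covers $\psi_0=0$, the extra log-barrier of Jin et al. (2023), and the extra Tsallis entropy of Ito et al. (2024).

A *perturbation* is a distribution on $[0,\infty)$ with a density and unbounded support.

A *schedule* is any rule producing $0<\gamma^1\le\gamma^2\le\cdots$, where $\gamma^t$ may depend on $T$, on all observations before round $t$, and on internal randomness. As in Jin et al. (2023), we call $\gamma^t$ the learning rate, so a larger rate means stronger regularization.

> **Algorithm 1: FTRL or FTPL with a shared learning rate**
>
> Set $L^1=0$. For $t=1,\dots,T$:
>
> 1. Obtain $\gamma^t$ from the schedule.
> 2. For FTRL, let $p^t$ minimize $\langle p,L^t\rangle+\sum_i\big(\gamma^t\psi(p_i)+\psi_0(p_i)\big)$ over the simplex. For FTPL, let $p^t$ be the law of $\arg\min_i(L^t_i-\gamma^t\xi_i)$, where the $\xi_i$ are i.i.d. perturbations.
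> 3. Draw $i^t\sim p^t$, set $\hat\ell^t_i=\mathbb I\{i^t=i\}\,\ell^t_i/p^t_i$, and let $L^{t+1}=L^t+\hat\ell^t$.

We describe both variants by a nonincreasing *profile* $Z$ on $(0,1]$:
$$Z(x)=\psi'(1)-\psi'(x)\quad\text{(FTRL)},\qquad Z(x)=\sup\{z\ge0:\Pr[\xi\ge z]\ge x\}\quad\text{(FTPL)}.$$
Set $Z(x)=0$ for $x>1$. The profile has **order $\beta\in[0,1]$** if $Z(x)=\tilde\Theta(x^{\beta-1})$ as $x\to0$. A general profile need not have an order.

The *standard regularizers* $-\log x$, $-x^\beta/(1-\beta)$ and $x\log x$ have orders $0$, $\beta$ and $1$. A perturbation with tail $\Theta(z^{-\alpha})$, $\alpha\ge1$, has order $1-1/\alpha$.

We call Algorithm 1 *stable* if $x\psi''(x)$ is bounded away from zero (FTRL), or if the perturbation has a bounded hazard rate (FTPL). The standard regularizers and the Fréchet and Pareto perturbations are stable.

**Main results.** We begin with the characterization.

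**Theorem 3.1.** *Fix any regularizer or perturbation.*

1. *If Algorithm 1 achieves BOBW without uniqueness under some schedule, then $Z$ has order $1/2$.*
2. *Suppose that $Z$ has order $1/2$ and the algorithm is stable. For a large enough constant $m$, the schedule $\gamma^t=(\log T)^m\sqrt t$ gives adversarial regret $\tilde O(\sqrt T)$, and regret $\tilde O\big(\sum_{i:\Delta_i>0}1/\Delta_i\big)$ on every stochastic instance.*

The next theorem gives the price of any other order.

**Theorem 3.2.** *Let $\beta\in[0,1]$, $b=\max\{\beta,1-\beta\}$ and $\rho\in[1/2,b)$.*

1. *Suppose that $Z$ has order $\beta$. For every $\varepsilon>0$ there is $\Delta>0$ such that every schedule with adversarial regret $\tilde O(T^\rho)$ satisfies*
$$\mathrm{Reg}^T=\Omega\big(T^{1-\rho/b-\varepsilon}\big)\quad\text{on }\nu_\Delta .$$
*If $C_{\log}=0$ or the algorithm is FTPL, every $\Delta\in(0,1/2]$ works.*
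2. *For the standard regularizer of order $\beta$ with $\psi_0=0$, some schedule has adversarial regret $\tilde O(T^\rho)$ and regret $\tilde O(T^{1-\rho/b})$ on each fixed stochastic instance.*

At $\rho=1/2$, the stochastic exponent is
$$\frac{|1-2\beta|}{2\max\{\beta,1-\beta\}}.$$
It equals $1/4$ for $\beta\in\{1/3,2/3\}$, and $1/2$ for the log-barrier and the Shannon entropy. Conversely, polylogarithmic regret under ties rules out every adversarial exponent below $b$.

If the schedule ignores the data, the exponent 1/2 is forced even under uniqueness.

**Corollary 3.3.** *Suppose that $C_{\log}=0$ or the algorithm is FTPL, and that the schedule is deterministic and fixed in advance. If the adversarial regret is $\tilde O(\sqrt T)$ and the regret is $\tilde O(1)$ on each instance with a unique optimal arm, then $Z$ has order $1/2$.*

**Consequences for existing algorithms.** The multi-armed bandit algorithm of Ito et al. (2024) is an instance of Algorithm 1 with adversarial regret $O(\sqrt T)$. For $\beta\ne1/2$, it therefore has polynomial regret on $\nu_\Delta$. The algorithm of Ito et al. (2022) adds uniform exploration at a rate of order $1/\gamma^t$. The remark after Lemma 4.2 shows that its regret on $\nu_\Delta$ is $\tilde\Omega(\sqrt T)$.

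**Scope.** Our lower bounds use the importance-weighted estimator and the monotonicity of the schedule. They do not cover separately tuned exploration, as in Seldin and Slivkins (2014). We do not optimize logarithmic factors or the dependence on $K$. For the 1/2-Tsallis entropy itself, the upper bound of Ito (2021) is sharper than ours.

## 4 Analysis

This section proves the lower bounds. The upper bounds are proved in Appendices B and C.

Define the *lag* of arm $i$ by $G^t_i=L^t_i-\min_jL^t_j$, and call an arm with zero lag a *leader*. Let $Z_0(x)=\psi_0'(1)-\psi_0'(x)$, so that $xZ_0(x)\to C_{\log}$. For FTPL, set $Z_0=0$ and $C_{\log}=0$. Let $R\ge1$ be a bound on the adversarial regret, and let $N=\mathbb E\sum_tp^t_K$. The regret on $\nu_\Delta$ is $\Delta N$.

We use only the following properties of Step 2, which are verified in Appendix A.

**Lemma 4.1.** *There is a constant $B\ge1$ such that $Z_0(x)\le B/x$ and the following hold in every round.*

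- *(a) Every leader has $p^t_i\ge1/K$. Consequently, $G^{t+1}_i\ge G^t_i-K$ for all $i$.*
- *(b) If $p^t_i>3/4$, then $L^t_j-L^t_i\ge\gamma^t/B$ for all $j\ne i$.*
- *(c) $\gamma^t\big(Z(3p^t_i)-B\big)\le G^t_i\le\gamma^tZ(p^t_i)+Z_0(p^t_i)$.*
- *(d) If $C_{\log}>0$, then $1/p^t_i\le B(1+G^t_i)$.*

### Ties Bound the Learning Rate from Above

**Lemma 4.2.** *On $\nu_\Delta$, for every $t\le T/2$,*
$$\mathbb E\Big[\min\Big\{T,\ \gamma^t+\max_{i<K}G^t_i\Big\}\Big]\lesssim R .$$
*In particular, $\Pr[\gamma^t+\max_{i<K}G^t_i\ge y]\lesssim R/y$ for $0<y\le T$.*

*Proof.* Fix $i<K$. Consider the environment that follows $\nu_\Delta$ before round $t$, and from then on gives loss 0 to arm $i$ and loss 1 to the other arms. The pair $(L^t,\gamma^t)$ has the same law as under $\nu_\Delta$. Since arm $i$ is optimal under $\nu_\Delta$,
$$R\ge\mathbb E\sum_{s\ge t}(1-p^s_i).$$

Condition on the start of round $t$, and let $j$ be the leader with the smallest index. Suppose $j\ne i$, and put $y=G^t_i+\gamma^t/B$. The estimate $L_i$ no longer changes. By Lemma 4.1(b) and monotonicity of the schedule, $p^s_i>3/4$ therefore requires $L^s_j-L^t_j\ge y$.

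This difference is nonnegative and has conditional mean $s-t$. By Markov's inequality, each round with $s-t\le y/2$ contributes at least $1/8$ to the regret. There are at least $\min\{T,y\}/2$ such rounds, so
$$\mathbb E\big[\mathbb I\{j\ne i\}\min\{T,\,G^t_i+\gamma^t/B\}\big]\le16R .$$
Since $K\ge3$, the maximum $\max_{i<K}G^t_i$ is always attained at some $i\ne j$. Summing over $i<K$ finishes the proof. ∎

*Remark.* This proof uses only Lemma 4.1(b), monotonicity and unbiasedness. These remain valid if $p^t$ is mixed with the uniform distribution. Hence, when $R=o(T)$, we have $\gamma^{\lfloor T/2\rfloor}\lesssim R$ with probability at least $1/2$. A mixing weight of order $1/\gamma^t$ then gives $N\gtrsim T/R$.

### The Sub-Optimal Arm

The next lemma shows that if arm $K$ is rarely played, it must at some point have a large lag $G$ while still receiving probability at least of order $1/G$. This requires a large learning rate. Put $s_0=\lfloor T/8\rfloor$.

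**Lemma 4.3.** *For every $\theta\in(0,1)$, there are constants $a,H_0>0$ and $\Delta\in(0,1/2]$ with the following property. For $H\in[H_0,T]$, let $\mathcal E$ be the event that*
$$L^{T+1}_K\le10T\qquad\text{and}\qquad\gamma^{s_0}Z(a/G)\ge G/2\ \text{ for some }G\in[H,10T].$$
*Then, on $\nu_\Delta$,*
$$\Pr[\mathcal E]\ge0.9-O\Big((1+N)\big(\tfrac HT\big)^\theta+\tfrac RH\big(\tfrac TH\big)^{1-\theta}\Big).\tag{1}$$
*If $C_{\log}=0$, this holds on every Bernoulli instance with all means in $[1/2,1]$.*

*Proof.* If $C_{\log}>0$, take $a=2B$. Otherwise take $a$ so small that $K(3a)^{1-\theta}\le\theta/4$. In both cases we can choose $H_0\ge\max\{K,2B+2\}$ such that $Z_0(a/G)\le G/2$ for all $G\ge H_0$.

Let $\sigma$ be the first round in which $G^t_K\ge H$ and $p^t_KG^t_K\ge a$. In that round, with $G=G^\sigma_K$, Lemma 4.1(c) gives $G\le\gamma^\sigma Z(a/G)+G/2$. Hence $\mathcal E$ holds whenever $\sigma\le s_0$ and $L^{T+1}_K\le10T$. The second condition fails with probability at most $0.1$, by Markov's inequality.

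To control $\sigma$, define
$$f(y)=\big(2H+\max\{y,-H\}\big)^\theta,\qquad F^t=\sum_{i<K}f(L^t_K-L^t_i).$$
The function $f$ is nondecreasing, $H^{\theta-1}$-Lipschitz and concave on $[-H,\infty)$. It also satisfies $f(y+v)-f(y)\le v^\theta$ for $v\ge0$.

Fix a round $t<\sigma$ with $t\le s_0$, and drop the superscript. Write $p=p_K$, $u=2H+G_K$ and $Y_i=G_K-G_i$. The conditional expected increment of $F$ is
$$D=\sum_{i<K}\Big(\underbrace{\mu_Kp\,\big[f(Y_i+1/p)-f(Y_i)\big]}_{\text{upward term}}+\underbrace{\mu_ip_i\,\big[f(Y_i-1/p_i)-f(Y_i)\big]}_{\text{downward term}}\Big).$$
We always have $D\le KH^{\theta-1}$. Call the round *bad* in either of the following cases:

1. $pu>3a$;
2. $C_{\log}>0$ and $G_i+1/p_i>H$ for some $i<K$.

In the first case $G_K<H$, since otherwise $u\le3G_K$ and the condition defining $\sigma$ would hold. Thus $p>a/H$, and the expected number of such rounds is at most $HN/a$. In the second case, Lemma 4.1(d) gives $G_i\ge H/(2B+2)$, which has probability $O(R/H)$ by Lemma 4.2. The expected number of bad rounds is therefore $O(HN+RT/H)$.

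We claim that $D\le-cu^{\theta-1}$ in all other rounds, for a constant $c>0$.

*Case $C_{\log}=0$.* Here $p\le3a/u<1/K$, so some arm $i<K$ is a leader. It has $Y_i=G_K\ge0$ and $1/p_i\le K\le H$. By concavity, its downward term is at most $-\theta u^{\theta-1}/2$. The other downward terms are nonpositive. The upward terms sum to at most
$$Kp^{1-\theta}\le K(3a/u)^{1-\theta}\le\theta u^{\theta-1}/4 .$$
This case uses only that all means lie in $[1/2,1]$.

*Case $C_{\log}>0$.* For every $i<K$, we have $Y_i-1/p_i\ge-H$ and $u_i:=2H+Y_i\in[H,u]$. By concavity, the downward term is at most $-\theta u_i^{\theta-1}/2$. The upward term equals
$$\big(\tfrac12+\Delta\big)\,\theta u_i^{\theta-1}\,\kappa\Big(\frac1{pu_i}\Big),\qquad\text{where }\kappa(v)=\frac{(1+v)^\theta-1}{\theta v}.$$
The function $\kappa$ is decreasing and smaller than 1, and $1/(pu_i)\ge1/(3a)$. Choose $\Delta$ so that $(\frac12+\Delta)\kappa(\frac1{3a})<\frac12$. Each summand is then at most $-cu_i^{\theta-1}\le-cu^{\theta-1}$, which proves the claim.

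We have shown that $D+cu^{\theta-1}\lesssim H^{\theta-1}\mathbb I\{\text{bad}\}$. Since $F\ge0$ and $F^1\lesssim H^\theta$, summing over rounds gives
$$\mathbb E\sum_{t\le s_0,\ t<\sigma}(2H+G^t_K)^{\theta-1}\lesssim(1+N)H^\theta+RTH^{\theta-2}.$$
On the event $\{\sigma>s_0,\ L^{T+1}_K\le10T\}$, the sum is at least $s_0(12T)^{\theta-1}\gtrsim T^\theta$. Dividing by $T^\theta$ proves (1). ∎

### Ties Bound the Learning Rate from Below

The difference between the estimates of two tied arms is a martingale. By Lemma 4.2 it cannot spread far, so the trailing arm must keep enough probability to limit its variance.

**Lemma 4.4.** *Consider $\nu_\Delta$. Let $s,n$ be positive integers with $s+2n\le T/2$, let $n\le J\le T^2$, and let $y\ge1$. Let $A$ be an event determined at the start of round $s$ on which*
$$G^t_i\le n\ \Longrightarrow\ 1/p^t_i\le J\qquad\text{for all }t\ge s\text{ and }i\in\{1,2\}.$$
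*Then some deterministic round $t\in[s,s+n)$ satisfies*
$$\Pr\Big[A,\ \max_{i\in\{1,2\}}p^t_iG^t_i\le y\Big]\lesssim\frac{yJR\log T}{n^2}.$$

*Proof.* Put $X^t=L^t_1-L^t_2$ and $M^t=\max\{G^t_1,G^t_2\}$, so that $|X^t|\le M^t$. Let $\tau$ be the first round $t\ge s$ with $M^t>n$, capped at $s+n$.

If $M^\tau>n$, Lemma 4.1(a) shows that $M^t>n/2$ in at least $n/(2K)$ rounds of $[s,s+2n]$. By Lemma 4.2, the expected number of such rounds is $O(R)$. Thus
$$\Pr[M^\tau>n]\lesssim R/n.\tag{2}$$

Let $g(x)=(1+|x|)\log(1+|x|)-|x|$. Then $g''(x)=1/(1+|x|)$ and $0\le g(x)\le|x|\log(1+|x|)$.

In round $t$, let $p$ be the probability of an arm in $\{1,2\}$ whose lag is $M^t$. With probability $p/2$, this arm moves $X$ by $1/p$ in absolute value. Since $X$ is a martingale and $g$ is convex, Taylor's formula bounds the conditional expected increment of $g(X^t)$ from below by
$$\frac p2\cdot\frac{1}{2p^2\,(1+|X^t|+1/p)}\ge\frac1{4(2+pM^t)}.$$
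This is at least $1/(12y)$ when $\max_{i\le2}p^t_iG^t_i\le y$.

On $A\cap\{\tau>s\}$, we have $M^\tau\le n+J\le2J$. Optional stopping, Lemma 4.2 and (2) give
$$\begin{aligned}
\frac1{12y}\sum_{t=s}^{s+n-1}\Pr\Big[A,\ t<\tau,\ \max_{i\le2}p^t_iG^t_i\le y\Big]
&\le\mathbb E\big[\mathbb I\{A,\tau>s\}\,g(X^\tau)\big]\\
&\le\log(1+2J)\Big(\mathbb E\min\{n,M^{s+n}\}+2J\Pr[M^\tau>n]\Big)\\
&\lesssim\frac{JR\log T}{n}.
\end{aligned}$$
By (2), removing the restriction $t<\tau$ adds $O(R)$ to the sum of probabilities. Averaging over the $n$ rounds finishes the proof. ∎

### Proof of Theorem 3.1, Part 1

Take $\theta=1/2$ and the corresponding instance $\nu_\Delta$. By assumption, $N=\tilde O(1)$, and we may take $R$ to be $\sqrt T$ times a power of $\log T$. Set $H=T/(\log T)^k$, with $k$ large enough that the error term in (1) tends to zero.

*Step 1: the profile is not too small.* Put $x_0=a/(10T)$ and $\gamma_0=H/(2Z(x_0))$. On $\mathcal E$, we have $\gamma^{s_0}\ge\gamma_0$. Since $\Pr[\mathcal E]\ge0.9-o(1)$, Lemma 4.2 implies $\gamma_0\lesssim R$. Therefore
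$$Z(x_0)\gtrsim H/R=\tilde\Omega(\sqrt T).$$
As $T$ is arbitrary and $Z$ is monotone, $Z(x)=\tilde\Omega(x^{-1/2})$.

*Step 2: the tie raises the learning rate.* Let $A=\{\gamma^{s_0}\ge\gamma_0\}$. For large $T$, we have $Z(x_0)\ge2B$. On $A$, if $t\ge s_0$ and $3p^t_i\le x_0$, Lemma 4.1(c) gives $G^t_i\ge\gamma_0Z(x_0)/2=H/4$. So Lemma 4.4 applies with
$$s=s_0,\qquad n=\lfloor H/5\rfloor,\qquad J=\max\{n,3/x_0\},\qquad y=\frac{n^2}{JR\log^2T}=\tilde\Omega(\sqrt T).$$

Let $t\le T/2$ be the round it provides. By Lemmas 4.2 and 4.4, with probability at least $0.9-o(1)$, the event $\mathcal E$ holds and some $i\le2$ satisfies $p^t_iG^t_i>y$ and $G^t_i\le R\log T$. Then $G^t_i>y$ and
$$p^t_i\ge x_1:=y/(R\log T)=\tilde\Omega(1).$$
Lemma 4.1(c) yields $y\le\gamma^tZ(x_1)+B/x_1$, and hence
$$\gamma^tZ(x_1)\ge y/2.\tag{3}$$

*Step 3: the profile is not too large.* With probability at least $0.9$, we have $\sum_{t'}p^{t'}_K\le10N$. In that case some round after $T/2$ has $p_K\le20N/T$. This event intersects the event of Step 2, on which $G_K\le10T$ throughout. Lemma 4.1(c), monotonicity of the schedule and (3) now give
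$$Z(60N/T)\le B+\frac{20T}{y}\,Z(x_1).$$

Write $z(v)=Z(1/v)$, a nondecreasing function that tends to infinity. The last display shows that, for some constants $k'$ and $v_0$,
$$z(v)\le\sqrt v\,(\log v)^{k'}\,z\big((\log v)^{k'}\big)\qquad\text{for all }v\ge v_0.\tag{4}$$
Enlarge $v_0$ so that $(\log v)^{2k'}\le\sqrt v$ and $1\le(\log v)^{k'}\le v/2$ for $v\ge v_0$. Induction over dyadic ranges of $v$ gives $z(v)\le z(v_0)\,v$ for all $v\ge1$. Substituting this into (4) gives $z(v)=\tilde O(\sqrt v)$. Together with Step 1, this shows that $Z$ has order $1/2$. ∎

*Proof of Corollary 3.3.* Repeat the proof above, but apply Lemma 4.3 and Step 3 to the Bernoulli instance with means $(\frac12,\frac34,\dots,\frac34)$. Its optimal arm is unique, so $N=\tilde O(1)$ there. Lemmas 4.2 and 4.4 are still applied to $\nu_\Delta$, where they need only the adversarial guarantee. Since the schedule is deterministic, an inequality on $\gamma^t$ that holds with positive probability on one instance holds on both. ∎

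### Proof of Theorem 3.2, Part 1

We may assume $\varepsilon<1-\rho/b$. Take $R$ to be $T^\rho$ times a power of $\log T$. Let $\theta=1-\varepsilon/4$, and let $\nu_\Delta$ be the corresponding instance. Suppose, for a contradiction, that $N\le T^{1-\rho/b-\varepsilon}$ for infinitely many $T$.

Set $h=\rho/b+\varepsilon/2$ and $H=T^h$. Both error terms in (1) are $\tilde O(T^{-\varepsilon/4})$. Since $Z$ has order $\beta$, with probability at least $0.9-o(1)$ we have
$$L^{T+1}_K\le10T\qquad\text{and}\qquad\gamma^{s_0}=\tilde\Omega(T^{\beta h}).\tag{5}$$

*Case $\beta>1/2$.* Here $\beta h=\rho+\beta\varepsilon/2$, so (5) contradicts Lemma 4.2.

*Case $\beta<1/2$.* We raise the bound in (5) in stages. Let $x\in[h,1-\varepsilon/4]$, $n=\lceil T^x\rceil$ and $s+2n\le T/2$. We claim that, outside an event of probability $o(1)$,
$$\gamma^s=\tilde\Omega(T^{\beta x})\quad\Longrightarrow\quad\gamma^{s+n}=\tilde\Omega(T^{x-\rho}).\tag{6}$$

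Let $A$ be the event on the left, with a fixed deterministic threshold. On $A$, if $t\ge s$ and $G^t_i\le n$, Lemma 4.1(c) gives $Z(3p^t_i)=\tilde O(n^{1-\beta})$. Hence $1/p^t_i\le J$ for some $J=\tilde O(n)$ with $J\ge n$.

Apply Lemma 4.4 with $y=n^2/(JR\log^2T)=\tilde\Omega(T^{x-\rho})$, and apply Lemma 4.2 in the round $t$ that it provides. On $A$, except with probability $o(1)$, some $i\le2$ has $p^t_iG^t_i>y$ and $G^t_i\le T$. In particular $p^t_i\ge1/T$, so $p^t_iZ(p^t_i)=\tilde O(1)$. Lemma 4.1(c) gives
$$y<\gamma^tp^t_iZ(p^t_i)+B=\tilde O(\gamma^t)+B,$$
which proves (6).

Since $b=1-\beta$ and $x\ge h$,
$$x-\rho=\beta x+(bx-\rho)\ge\beta(x+\varepsilon/2).$$
So the conclusion of (6) supplies its hypothesis with $x$ replaced by $\min\{x+\varepsilon/2,\,1-\varepsilon/4\}$. Starting from (5), we reach $x=1-\varepsilon/4$ after $O(1/\varepsilon)$ stages, which occupy $o(T)$ rounds. With probability at least $0.9-o(1)$, every round $t>T/2$ therefore has
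$$G^t_K\le10T\qquad\text{and}\qquad\gamma^t=\tilde\Omega(T^{1-\rho-\varepsilon/4}).$$

In these rounds, Lemma 4.1(c) gives $Z(3p^t_K)=\tilde O(T^{\rho+\varepsilon/4})$, so $p^t_K=\tilde\Omega(T^{-(\rho+\varepsilon/4)/b})$. Since $b\ge1/2$, we obtain $N=\tilde\Omega(T^{1-\rho/b-\varepsilon/2})$, a contradiction. ∎

## 5 Conclusions

For FTRL with a shared monotone learning rate, multiple optimal arms determine the regularizer up to logarithmic factors. Every other order has a polynomial price, and its exponent is tight for the standard regularizers. The proof also suggests why the arm-dependent schedule of Jin, Liu and Luo (2023) succeeds. Their rate is of order $\big(\sum_{\tau<t}(p^\tau_i)^{1-2\beta}\big)^{1/2}$. This is about $\sqrt t$ for an arm played with constant probability, and about $t^\beta$ for an arm played with probability $1/t$. These are the two values that a single rate cannot take at once.

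Open directions include non-separable regularizers, other loss estimators, and the dependence of the trade-off on $K$.

## References

- J. Abernethy, C. Lee and A. Tewari. Fighting bandits with a new kind of smoothness. NeurIPS, 2015.
- P. Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. COLT, 2016.
- S. Bubeck and A. Slivkins. The best of both worlds: Stochastic and adversarial bandits. COLT, 2012.
- D. Freedman. On tail probabilities for martingales. Annals of Probability, 1975.
- J. Honda, S. Ito and T. Tsuchiya. Follow-the-perturbed-leader achieves best-of-both-worlds for bandit problems. ALT, 2023.
- S. Ito. Parameter-free multi-armed bandit algorithms with hybrid data-dependent regret bounds. COLT, 2021.
- S. Ito, T. Tsuchiya and J. Honda. Nearly optimal best-of-both-worlds algorithms for online learning with feedback graphs. NeurIPS, 2022.
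- S. Ito, T. Tsuchiya and J. Honda. Adaptive learning rate for follow-the-regularized-leader: Competitive analysis and best-of-both-worlds. COLT, 2024. arXiv:2403.00715.
- T. Jin, J. Liu and H. Luo. Improved best-of-both-worlds guarantees for multi-armed bandits: FTRL with general regularizers and multiple optimal arms. NeurIPS, 2023. arXiv:2302.13534.
- J. Lee, J. Honda, S. Ito and M. Oh. Follow-the-perturbed-leader with Fréchet-type tail distributions: Optimality in adversarial bandits and best-of-both-worlds. COLT, 2024.
- Y. Seldin and A. Slivkins. One practical algorithm for both stochastic and adversarial bandits. ICML, 2014.
- C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. COLT, 2018.
- J. Zhan, Y. Han and Z. Zhang. Does 1/2-Tsallis-INF also work well for best-arm identification? arXiv:2608.15365, 2026.
- J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. JMLR, 2021.
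- *The dynamics of Tsallis-INF in stochastic bandits: Characterizing logarithmic regret via a Markov process limit.* arXiv:2612.42828.

# Appendix

## A Proof of Lemma 4.1

The bound on $Z_0$ follows from continuity and $xZ_0(x)\to C_{\log}$. The second claim in (a) follows from the first, since the estimate of a leader grows by at most $K$ in one round.

**FTRL.** The minimizer is interior, so $L_i-\gamma Z(p_i)-Z_0(p_i)$ does not depend on $i$. The leaders therefore have the largest probability $p_{\max}\ge1/K$, and
$$G_i=\gamma\big(Z(p_i)-Z(p_{\max})\big)+Z_0(p_i)-Z_0(p_{\max}).\tag{7}$$
This gives (a) and (c). If $p_i>3/4$, then $L_j-L_i\ge\gamma\big(Z(1/4)-Z(3/4)\big)$, which gives (b). Finally, (7) implies $Z_0(p_i)\le G_i+Z_0(1/K)$, which gives (d) when $C_{\log}>0$.

**FTPL.** A leader is selected whenever its perturbation is the largest, which gives (a). For (b), note that
$$p_i\le\Pr\big[\xi_j-\xi_i\le(L_j-L_i)/\gamma\big].$$
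The variable $\xi_j-\xi_i$ is symmetric and continuous, so $\Pr[\xi_j-\xi_i\le1/B]\le3/4$ for large $B$.

For (c), selecting $i$ requires $\xi_i\ge G_i/\gamma$, so $G_i\le\gamma Z(p_i)$. Conversely, put $z=Z(1/K)$. Arm $i$ is selected if $\xi_i\ge G_i/\gamma+z$ and all other perturbations are below $z$. The latter event has probability $(1-1/K)^{K-1}\ge1/e$. Hence $\Pr[\xi\ge G_i/\gamma+z]<3p_i$, and so $Z(3p_i)\le G_i/\gamma+z$. ∎

## B Proof of Theorem 3.1, Part 2

Write $\lambda=(\log T)^m$, so that $\gamma^t=\lambda\sqrt t$.

**Adversarial setting.** For FTRL, adding affine functions does not change the algorithm, so assume $\psi(x)=\int_x^1Z$ and $\psi_0(x)=\int_x^1Z_0$. Let $\Phi(L,\gamma)$ be the minimum value in Step 2. For FTPL, let
$$\Phi(L,\gamma)=\mathbb E\Big[\min_i(L_i-\gamma\xi_i)+\gamma\max_i\xi_i\Big].$$
In both cases $\nabla_L\Phi=p$, the function $\Phi$ is nondecreasing in $\gamma$, and $\Phi(0,\gamma)\ge0$.

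A profile of order $1/2$ is integrable, so $\psi$ is bounded and $\mathbb E\xi<\infty$. Hence, for all $L\ge0$ and all $i$,
$$\Phi(L,\gamma)\le L_i+\|L\|_1/T+O(\gamma+\log T).$$
For FTRL, this follows by evaluating the objective at $(1-1/T)e_i+\mathbf 1/(KT)$.

Stability gives a constant $c$ such that $p_i(L+ve_i)\ge(1-cv/\gamma)\,p_i(L)$ for $v\ge0$. For FTRL, this holds because $-\partial p_i/\partial L_i\le1/(\gamma\psi''(p_i))$. For FTPL, it holds because $\Pr[\xi\ge z+v/\gamma]\ge e^{-cv/\gamma}\Pr[\xi\ge z]$. Integrating over $v\in[0,\hat\ell^t_{i^t}]$ gives
$$\langle p^t,\hat\ell^t\rangle\le\Phi(L^{t+1},\gamma^t)-\Phi(L^t,\gamma^t)+\frac{c}{2\gamma^tp^t_{i^t}}.$$
Summing and taking expectations yields
$$\mathrm{Reg}^T\lesssim\gamma^T+\log T+\sum_t1/\gamma^t=\tilde O(\sqrt T).$$

**Stochastic setting.** By Lemma 4.1(c) and the order of $Z$, there is $\Lambda=\tilde O(1)$, independent of $m$, such that
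$$1/p^t_i\le\Lambda\,(1+G^t_i/\gamma^t)^2\qquad\text{whenever }G^t_i/\gamma^t\le4T.$$
Put $d^t_i=\Delta_it+\lambda\sqrt t$. We show that, with probability $1-O(1/T)$,
$$|L^{t+1}_i-t\mu_i|\le d^t_i/4\qquad\text{for all }i\text{ and }t.\tag{8}$$

If (8) holds before time $t$, then $G^t_i\le2d^t_i$. Hence $1/p^t_i\le v^t_i:=9\Lambda(d^t_i/\gamma^t)^2$, and $v^t_i$ is nondecreasing in $t$. Stop the martingale $L^{t+1}_i-t\mu_i$ at the first violation of (8). Through time $t$, its increments are bounded by $v=v^t_i$, and its conditional variances sum to at most $tv$.

By Freedman's inequality (Freedman, 1975), such a martingale exceeds $x$ in absolute value with probability at most $2\exp\big(-x^2/(2tv+2vx/3)\big)$. With probability at least $1-T^{-2}$, its absolute value is therefore
$$O\big(\sqrt{tv\log T}+v\log T\big)=d^t_i\cdot O\Big(\frac{\sqrt{\Lambda\log T}+\Lambda\log T}{\lambda}\Big),$$
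where we used $d^t_i\le2\lambda t$. For large $m$, this is below $d^t_i/4$. A union bound proves (8).

Suppose that (8) holds, $\Delta_i>0$ and $t\ge\lambda^2/\Delta_i^2$. Comparing arm $i$ with an optimal arm gives
$$G^{t+1}_i\ge\tfrac34\Delta_it-\tfrac12\lambda\sqrt t\ge\Delta_it/4 .$$
By Lemma 4.1(c), in round $t+1$ either $p_i\le2B/G_i$ or $Z(p_i)\ge G_i/(2\gamma)$. Both imply $p^{t+1}_i=\tilde O\big(1/(\Delta_i^2t)\big)$. Including the initial rounds, arm $i$ contributes $\tilde O(1/\Delta_i)$ to the regret. The failure event contributes $O(1)$. ∎

## C Proof of Theorem 3.2, Part 2

Use $\gamma^t=t^r$, with $r=\rho$ if $\beta>1/2$ and $r=1-\rho$ if $\beta<1/2$. Set $\gamma^0=0$, and normalize $\psi(x)=\int_x^1Z$. For the standard regularizers, $w(x)=1/\psi''(x)$ is a constant multiple of $x^{2-\beta}$, and $xZ(x)$ is bounded.

Fix a nonempty set $U\subseteq[K]$, and put $V=[K]\setminus U$ and $\eta=T^{-2}$. For $S\subseteq[K]$, let $\Phi_S(L,\gamma)$ be the minimum of $\langle p,L\rangle+\gamma\sum_{i\in S}\psi(p_i)$ over distributions on $S$. Let $p$ and $q$ be the minimizers for $[K]$ and $U$. The difference $Z(q_i)-Z(p_i)$ is constant on $U$, so $q_i\ge p_i$ there. Define
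$$W(L,\gamma)=\Phi_U(L,\gamma)-\Phi_{[K]}(L,\gamma)+\gamma|V|\psi(\eta).$$
Then $\nabla_LW=q-p$ and $W(0,0)=0$.

**Probabilities within a round.** Let $0<\gamma\le\gamma^t$ and $L=L^t+ve_i$, with $0\le v\le1/p^t_i$. The lag of any arm $j$ at $L$ is at least $G^t_j-K$. Since $\gamma^t\ge1$, (7) gives
$$Z\big(p_j(L,\gamma)\big)\ge Z(p^t_j)-Z(1/K)-K.$$
Also, $Z(x)-Z(x')\gtrsim\log(x'/x)$ for $x\le x'\le1$. Hence
$$p_j(L,\gamma)\lesssim p^t_j.\tag{9}$$

**Penalty.** Since $\psi$ is nonincreasing and $q_i\ge p_i$ on $U$,
$$\frac{\partial W}{\partial\gamma}\le\sum_{j\in V}\big(\psi(\eta)-\psi(p_j)\big)\lesssim\sum_{j\in V}I(p_j).$$
Here $I(x)=\log T$ for $\beta=0$, $I(x)=x^\beta$ for $0<\beta<1$, and $I(x)=x^\rho$ for $\beta=1$. By (9),
$$W(L^t,\gamma^t)-W(L^t,\gamma^{t-1})\lesssim t^{r-1}\sum_{j\in V}I(p^t_j).$$

**Stability.** Write $w_i$ for $w$ evaluated at the $i$-th coordinate of the minimizer, and $w_S=\sum_{i\in S}w_i$. Differentiating the optimality conditions gives
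$$-\gamma\,\frac{\partial^2\Phi_S}{\partial L_i^2}=w_i-\frac{w_i^2}{w_S}\qquad(i\in S).$$
The right side is nondecreasing in every $w_j$. For $S=U$, replacing $q$ by $p$ can therefore only decrease it. With all weights now evaluated at $p$, we obtain
$$\gamma\frac{\partial^2W}{\partial L_i^2}\le w_i\quad(i\in V),\qquad\gamma\frac{\partial^2W}{\partial L_i^2}\le\frac{w_i^2\,w_V}{w_U\,w_{[K]}}\lesssim p_i\sum_{j\in V}p_j\quad(i\in U).$$
The last step uses $w_i\le w_U$, $w(x)\lesssim x$ and $w_{[K]}\ge w(1/K)$.

When arm $i$ is drawn, $L_i$ increases by at most $1/p^t_i$, and $p_i$ decreases along the way. Taylor's formula and (9) give
$$\mathbb E\big[W(L^{t+1},\gamma^t)-W(L^t,\gamma^t)+\langle p^t-q^t,\ell^t\rangle\big]\lesssim t^{-r}\,\mathbb E\sum_{j\in V}(p^t_j)^{1-\beta}.$$

**Summation.** Evaluate the objective of $\Phi_{[K]}$ at $(1-\eta|V|)q+\eta\mathbf 1_V$. Since $xZ(x)$ is bounded, this shows $W(L,\gamma)\ge-\eta\|L\|_1-O(\gamma\eta)$ for $L\ge0$. Hence $\mathbb E\,W(L^{T+1},\gamma^T)\ge-O(1)$. Telescoping gives
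$$\mathbb E\sum_t\langle p^t-q^t,\ell^t\rangle\lesssim1+\mathbb E\sum_t\sum_{j\in V}\Big(t^{r-1}I(p^t_j)+t^{-r}(p^t_j)^{1-\beta}\Big).\tag{10}$$

In the adversarial setting, let $U$ consist of one best arm. Then (10) gives $\mathrm{Reg}^T=\tilde O(T^r+T^{1-r})=\tilde O(T^\rho)$.

On a stochastic instance, let $U$ be the set of optimal arms. The left side of (10) then equals $\mathrm{Reg}^T=\mathbb E\sum_{t,j}\Delta_jp^t_j$. For $\alpha\in[0,1)$ and $c,x\ge0$, Young's inequality gives
$$c\,x^\alpha\le\Delta_jx/4+O\big(c^{1/(1-\alpha)}\big),$$
with a constant depending on $\Delta_j$. Apply this to both terms in (10), and move the resulting $\mathrm{Reg}^T/2$ to the left. What remains in round $t$ is bounded as follows.

- For $0<\beta<1$, it is $O\big(t^{-(1-r)/(1-\beta)}+t^{-r/\beta}\big)=O(t^{-\rho/b}+t^{-1})$.
- For $\beta=1$, it is $O(t^{-1}+t^{-\rho})$.
- For $\beta=0$, using $x\le x^{1-r}$ in the second term, it is $O(t^{-\rho}\log T+t^{-1})$.

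In every case, summing over $t$ gives $\mathrm{Reg}^T=\tilde O(T^{1-\rho/b})$. ∎
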